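# Rayleigh's Law for Biharmonic Distance and the Sensitivity of Second-Order Consensus Networks to Link Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much the performance of a noisy second-order consensus network can deteriorate when its links are strengthened. For first-order dynamics, Rayleigh's monotonicity law rules out any deterioration. For second-order dynamics on $N$ vertices, we show that multiplying each link gain by a factor between $1$ and $K$ divides the biharmonic centrality of a vertex by at most $9N^{(1-1/\sqrt K)/2}$. This order is attained for every $K>1$. The worst-case performance is much more stable. Even when arbitrary links are added, the largest vertex variance and the largest pairwise variance grow by a factor $O(\log N)$, and the mean of the $m$ largest biharmonic vertex indices grows by at most $1+\ln(N/m)$. These orders are also attained for every $K>1$.

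**Index Terms**—Biharmonic distance, network coherence, vertex centrality, Rayleigh monotonicity, Braess paradox

## I. Introduction

The variances of a first-order consensus network driven by white noise are determined by resistance distances. This description is useful in design because of Rayleigh's law: adding a link or raising a gain never increases a resistance distance [1]. It also follows that gains known within a factor $K$ determine every variance, and every information centrality, within a factor $K$.

Yi, Yang, Zhang, and Patterson [2] showed that the squared biharmonic distance is the second-order counterpart of resistance distance. They expressed the pairwise, vertex, and total variances through it, and used it to define a vertex centrality. Squaring does not preserve the positive semidefinite order, so Rayleigh's law need not carry over to these quantities.

In this paper, we determine what remains of the law. Suppose each gain is multiplied by a factor in $[1,K]$, where $K=\infty$ also permits new links, and put

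$$\theta(K)=\frac12\Big(1-\frac1{\sqrt K}\Big).$$

We prove the following bounds on the factor by which each measure can grow.

| Measure | Growth factor is at most |
|---|---|
| One pairwise or vertex variance | $2N$ |
| One biharmonic vertex index (reciprocal centrality) | $9N^{\theta(K)}$ |
| Largest pairwise or vertex variance | $4(1+\ln N)$ |
| Mean of the $m$ largest vertex indices | $1+\ln(N/m)$ |

For each $K\in(1,\infty]$, every row is attained up to a factor depending only on $K$, with the original graph simple and unweighted. The first row is elementary, and the others are our main results. The case $m=N$ of the last row is the known monotonicity of the total variance.

*Related work:* Bamieh et al. [3] introduced network coherence, and Lipman et al. [4] introduced biharmonic distance. The distance has since been studied on graphs in [2], [5]–[7]. The monotonicity results that we know of concern aggregate quantities. Wei et al. [6, Thm. 4.5] proved that adding an edge decreases the sum of all squared biharmonic distances. Siami and Motee [8] treated the total variance as one of a class of monotone homogeneous measures, all of which are stable under spectral approximation. Zhou and Zhang [9] studied which edges to add to minimize the total. We are not aware of earlier sharp bounds for individual centralities or for the largest variance.

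Bounded changes of conductance are known to alter the behavior of random walks. Lyons [10] and Benjamini [11] showed this for the Liouville property, and Ding and Peres [12] for mixing times. Our logarithmic example borrows the idea, used in [11], [12], of changing the bias of a walk so that it visits a different set of vertices. Lemma III.1 deforms the classical Picone identity (see [13]). The use of Lemma III.2 to bound a maximum is modeled on martingale inequalities of Garsia type [14].

Section II fixes notation, and Section III proves two comparison inequalities. Section IV derives the upper bounds, which Section V contrasts with the first-order case. Section VI gives the matching examples, and Section VII concludes.

## II. Preliminaries

### A. Concepts and Notation

Let $\mathcal G$ be a connected undirected graph on a set $\mathcal V$ of $N\ge2$ vertices, with gains $w_{jk}\ge0$. Its Laplacian $L$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}$, orthonormal eigenvectors $u_i$, and pseudoinverse $L^\dagger$. We write $e_j$ for a coordinate vector and

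$$\Pi=I-\tfrac1N\mathbf 1\mathbf 1^\top,\qquad \tau=\sum_{i\ge1}\lambda_i^{-2}.$$

The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. The biharmonic and resistance distances are

$$d_B(j,k)=\|L^\dagger(e_j-e_k)\|,\qquad d_R(j,k)=(e_j-e_k)^\top L^\dagger(e_j-e_k).$$

We use the maximum principle and the series and parallel laws for electrical networks [1, Ch. 2].

**Definition II.1.** For $1<K\le\infty$, a graph $\tilde{\mathcal G}$ on $\mathcal V$ is a *$K$-strengthening* of $\mathcal G$ if $w_{jk}\le\tilde w_{jk}\le Kw_{jk}$ for all $j,k$. When $K=\infty$, only the first inequality is imposed, and we speak of a *strengthening*.

A tilde marks the quantities of $\tilde{\mathcal G}$. Every strengthening satisfies

$$L\preceq\tilde L,\qquad 0\preceq\tilde L^\dagger\preceq L^\dagger,\qquad\tilde\tau\le\tau. \tag{1}$$

### B. System Dynamics

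The vertex states evolve by

$$\ddot x=-Lx-L\dot x+\xi,$$

where $\xi$ is a vector of independent standard white noises. The modes $u_i^\top x$, $i\ge1$, are independent in steady state and have variances $1/(2\lambda_i^2)$. Hence $\Pi x$ has steady-state covariance $\frac12(L^\dagger)^2$.

### C. Performance Measures

The following definitions are from [2].

**Definition II.2.** The *pairwise variance* $H(j,k)$ and the *vertex variance* $H(j)$ are the steady-state variances of $x_j-x_k$ and $(\Pi x)_j$. The *total variance* is $H(\mathcal G)=\sum_jH(j)$.

**Definition II.3.** The *biharmonic vertex index* of $j$ is $D(j)=\sum_kd_B^2(j,k)$, and its *biharmonic centrality* is $C_B(j)=N/D(j)$.

The covariance formula and $L^\dagger\mathbf 1=0$ give

$$H(j,k)=\tfrac12d_B^2(j,k),\qquad H(j)=\tfrac12\|L^\dagger e_j\|^2,\qquad H(\mathcal G)=\tfrac12\tau,$$

$$D(j)=N\|L^\dagger e_j\|^2+\tau. \tag{2}$$

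We write $A_m$ for the mean of the $m$ largest values of $D$. Thus $A_1=\max_jD(j)$ and $A_N=2\tau$.

## III. Comparison Inequalities

Our first inequality compares the Green's functions of the two networks. It bounds a moment of their ratio, and the order of that moment is the source of the exponent $\theta(K)$.

**Lemma III.1.** *Let $\tilde{\mathcal G}$ be a $K$-strengthening of $\mathcal G$, and let $\beta=1/\theta(K)\ge2$. For $j\in\mathcal V$ and $\mu>0$, set*

$$f=(L+\mu I)^{-1}e_j,\qquad\tilde f=(\tilde L+2\mu I)^{-1}e_j.$$

*Then the entrywise ratio $\varrho=\tilde f/f$ satisfies*

$$\mu\sum_{x\in\mathcal V}f(x)^2\varrho(x)^\beta\le f(j). \tag{3}$$

*Proof:* Both $f$ and $\tilde f$ are strictly positive, by connectivity and the maximum principle. Define

$$\Phi=f\varrho^\beta,\qquad\Psi=f\varrho^{\beta-1}.$$

Fix a pair $\{x,y\}$ with gains $w$ and $\tilde w$, and write $\nabla f=f(y)-f(x)$. We claim that

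$$\tilde w\,\nabla\tilde f\,\nabla\Psi-w\,\nabla f\,\nabla\Phi\ge0. \tag{4}$$

Interpolate $f$ and $\tilde f$ linearly from $x$ to $y$ with parameter $t\in[0,1]$. Extend $\varrho,\Phi,\Psi$ by their defining formulas. With $X=\varrho(t)\nabla f$ and $Y=\nabla\tilde f$, differentiation gives

$$\nabla f\,\frac{d\Phi}{dt}=\varrho^{\beta-2}\big[(1-\beta)X^2+\beta XY\big],$$

$$\nabla\tilde f\,\frac{d\Psi}{dt}=\varrho^{\beta-2}\big[(2-\beta)XY+(\beta-1)Y^2\big].$$

The left side of (4) therefore equals

$$\int_0^1\varrho^{\beta-2}\Big[(\beta-1)(wX^2+\tilde wY^2)-\big(\beta w+(\beta-2)\tilde w\big)XY\Big]dt.$$

The bracket is at least $|XY|$ times

$$2(\beta-1)\sqrt{w\tilde w}-\beta w-(\beta-2)\tilde w=\big(\sqrt{\tilde w}-\sqrt w\big)\big(\beta\sqrt w-(\beta-2)\sqrt{\tilde w}\big).$$

The first factor is nonnegative because $\tilde w\ge w$. The second is nonnegative because $(\beta-2)/\beta=K^{-1/2}$; this includes $K=\infty$, where $\beta=2$. This proves (4).

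Summing (4) over all pairs gives $\Psi^\top\tilde L\tilde f\ge\Phi^\top Lf$. Since $\tilde f\Psi=f\Phi=f^2\varrho^\beta$,

$$\Psi(j)-\Phi(j)=\Psi^\top(\tilde L+2\mu I)\tilde f-\Phi^\top(L+\mu I)f\ge\mu\sum_xf(x)^2\varrho(x)^\beta.$$

The left side is $f(j)\varrho(j)^{\beta-1}(1-\varrho(j))$, which is at most $f(j)$. ∎

The second inequality says that the sum of the indices over a set obeys Rayleigh's law up to a boundary term.

**Lemma III.2.** *For every strengthening and every nonempty proper subset $S\subset\mathcal V$,*

$$\sum_{j\in S}\tilde D(j)\le\sum_{j\in S}D(j)+|S|\max_{k\notin S}\tilde D(k). \tag{5}$$

*Proof:* Let $s=|S|$. Let $Q$ be the orthogonal projector onto the vectors that have zero sum and vanish on $S$, and let $P=\Pi-Q$. Then

$$\|\tilde L^\dagger e_j\|^2=\|Q\tilde L^\dagger e_j\|^2+\|P\tilde L^\dagger e_j\|^2.$$

We bound the two terms separately. For $j\in S$,

$$\sum_k\tilde w_{jk}\big(Q\tilde L^\dagger e_j-Q\tilde L^\dagger e_k\big)=Q\tilde L^\dagger\tilde Le_j=Qe_j=0.$$

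Thus $Q\tilde L^\dagger e_j$ is a weighted average of the corresponding vectors at the neighbors of $j$. Its norm is subharmonic on $S$, and the maximum principle gives

$$\|Q\tilde L^\dagger e_j\|^2\le\max_{k\notin S}\|\tilde L^\dagger e_k\|^2,\qquad j\in S. \tag{6}$$

The range of $P$ is the orthogonal sum of two spaces: the zero-sum vectors supported on $S$, and the line through $z=\Pi\mathbf 1_S/\|\Pi\mathbf 1_S\|$. The matrix $\sum_{j\in S}Pe_je_j^\top P$ acts as the identity on the first space and multiplies $z$ by $1-s/N$. Hence, for any matrix $X$,

$$\sum_{j\in S}\|XPe_j\|^2=\|XP\|_F^2-\frac sN\|Xz\|^2. \tag{7}$$

For $j\in S$ we have $Pe_j=\Pi e_j$. Also, $0\preceq P\tilde L^\dagger P\preceq PL^\dagger P$ by (1). Applying (7) first with $X=P\tilde L^\dagger$ and then with $X=L^\dagger$, we obtain

$$\begin{aligned}\sum_{j\in S}\|P\tilde L^\dagger e_j\|^2&\le\|P\tilde L^\dagger P\|_F^2\le\|PL^\dagger P\|_F^2\le\|L^\dagger P\|_F^2\\&=\sum_{j\in S}\|L^\dagger e_j\|^2+\frac sN\|L^\dagger z\|^2\le\frac1N\sum_{j\in S}D(j).\end{aligned}$$

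The last step uses $\|L^\dagger z\|^2\le\tau$ and (2). Now add (6) for each $j\in S$, multiply by $N$, and add $s\tilde\tau$ to both sides. By (2), the result is (5). ∎

## IV. Strengthening a Second-Order Consensus Network

### A. Pairwise and Vertex Variance

**Theorem IV.1.** *For every strengthening and all $j,k\in\mathcal V$,*

$$\tilde H(j,k)\le\tfrac N2H(j,k),\qquad\tilde H(j)\le2NH(j).$$

*Proof:* The potential $L^\dagger(e_j-e_k)$ has zero mean, and its largest and smallest entries differ by $d_R(j,k)$. Therefore

$$\tfrac12d_R^2(j,k)\le d_B^2(j,k)\le\tfrac N4d_R^2(j,k).$$

The first bound follows from $\tilde d_R\le d_R$.

For the second, let $\Gamma$ be the inverse of $L$ with row and column $j$ removed, padded with zeros. It has nonnegative entries, and $0\preceq\tilde\Gamma\preceq\Gamma$. The vector $h=\Gamma\mathbf 1$ satisfies $Lh=\mathbf 1-Ne_j$, so $\Pi h=-NL^\dagger e_j$. Since $h(j)=0$, we have $\|\Pi h\|^2\ge\frac12\|h\|_\infty^2$. The norm of $\Gamma$ is at most its largest row sum, so

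$$\|\Pi\tilde h\|^2\le N\|\tilde\Gamma\|^2\le N\|\Gamma\|^2\le N\|h\|_\infty^2\le2N\|\Pi h\|^2.\qquad∎$$

### B. Biharmonic Centrality

**Theorem IV.2.** *For every $K$-strengthening and every vertex $j$,*

$$\frac{C_B(j)}{\tilde C_B(j)}=\frac{\tilde D(j)}{D(j)}\le9\,N^{\frac12\left(1-\frac1{\sqrt K}\right)}.$$

*Proof:* Apply Lemma III.1 with $\mu=\tau^{-1/2}$. Expanding $f$ in eigenvectors gives

$$N\|f\|^2=\tau+N\sum_{i\ge1}\frac{u_i(j)^2}{(\lambda_i+\mu)^2}\le D(j).$$

For $i\ge1$ we have $\mu\le\lambda_1\le\tilde\lambda_i$, and so $\tilde\lambda_i+2\mu\le3\tilde\lambda_i$. Together with $\tilde\tau\le\tau$, this gives

$$N\|\tilde f\|^2=\frac\tau4+N\sum_{i\ge1}\frac{\tilde u_i(j)^2}{(\tilde\lambda_i+2\mu)^2}\ge\frac{\tilde D(j)}9.$$

Next, $\mathbf 1^\top f=1/\mu$, which implies $\mu\|f\|\ge N^{-1/2}$. Jensen's inequality for the probability weights $f(x)^2/\|f\|^2$, followed by (3), yields

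$$\left(\frac{\|\tilde f\|^2}{\|f\|^2}\right)^{\beta/2}\le\frac{\sum_xf(x)^2\varrho(x)^\beta}{\|f\|^2}\le\frac{f(j)}{\mu\|f\|^2}\le\frac1{\mu\|f\|}\le\sqrt N.$$

Thus $\tilde D(j)/D(j)\le9N^{1/\beta}$. ∎

For finite $K$, the graph with gains $Kw$ is a $K$-strengthening of $\tilde{\mathcal G}$, and its indices are $D(j)/K^2$. The theorem therefore also gives the reverse bound $\tilde D(j)\ge D(j)/(9K^2N^{\theta(K)})$.

Only a few vertices can suffer a large loss at the same time.

**Theorem IV.3.** *For every strengthening,*

$$\sum_j\frac{\tilde H(j)^2}{H(j)}\le H(\tilde{\mathcal G}),\qquad\frac1N\sum_j\left(\frac{C_B(j)}{\tilde C_B(j)}\right)^2\le2.$$

*In particular, at most $2N/t^2$ vertices have their centrality divided by $t$ or more.*

*Proof:* Let $M=L^\dagger\circ L^\dagger$ be the entrywise square, and let $v=M\mathbf 1$, so that $v_j=2H(j)>0$. The entrywise product of positive semidefinite matrices is positive semidefinite, by Schur's theorem. Hence $\tilde M\succeq0$ and

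$$M-\tilde M=(L^\dagger-\tilde L^\dagger)\circ(L^\dagger+\tilde L^\dagger)\succeq0.$$

With $\Delta=\operatorname{diag}(v)$, the matrix $\Delta-M$ is a Laplacian. Thus $0\preceq\tilde M\preceq\Delta$, which implies $\tilde M\Delta^{-1}\tilde M\preceq\tilde M$. Evaluating at $\mathbf 1$ gives $\sum_j\tilde v_j^2/v_j\le\tilde\tau$, the first claim.

By (2) and the Cauchy–Schwarz inequality,

$$\sum_j\frac{\tilde D(j)^2}{D(j)}\le\sum_j\Big(N\frac{\tilde v_j^2}{v_j}+\frac{\tilde\tau^2}\tau\Big)\le2N\tau.$$

The second claim follows because $D(j)\ge\tau$. ∎

### C. Worst-Case Variance

**Theorem IV.4.** *For every strengthening and every $1\le m\le N$,*

$$\tilde A_m\le\Big(1+\ln\frac Nm\Big)A_m.$$

*Proof:* For $1\le s<N$, let $S$ consist of $s$ vertices with the largest values of $\tilde D$. Then

$$\max_{k\notin S}\tilde D(k)=(s+1)\tilde A_{s+1}-s\tilde A_s,\qquad\sum_{j\in S}D(j)\le sA_s.$$

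Substituting into (5) and rearranging gives

$$\tilde A_s-\tilde A_{s+1}\le\frac{A_s}{s+1}.$$

Sum over $m\le s<N$. Since $\tilde A_N\le A_N$ and $A_s$ is nonincreasing in $s$,

$$\tilde A_m\le A_m\Big(1+\sum_{s=m+1}^N\frac1s\Big)\le\Big(1+\ln\frac Nm\Big)A_m.\qquad∎$$

**Theorem IV.5.** *For every strengthening,*

$$\max_j\tilde H(j)\le2(1+\ln N)\max_jH(j),$$

$$\max_{j,k}\tilde H(j,k)\le4(1+\ln N)\max_{j,k}H(j,k).$$

*Proof:* We use (2), the identity $D(j)=2\sum_kH(j,k)$, and the inequality $H(j,k)\le2H(j)+2H(k)$. They show that in any network,

$$\frac{A_1}{4N}\le\max_jH(j)\le\frac{A_1}{2N},\qquad\frac{A_1}{2N}\le\max_{j,k}H(j,k)\le\frac{2A_1}N. \tag{8}$$

Now apply Theorem IV.4 with $m=1$. ∎

## V. Comparison with First-Order Consensus Dynamics

For $\dot x=-Lx+\xi$, the steady-state covariance of $\Pi x$ is $\frac12L^\dagger$. Each first-order variance is thus a sum of terms $b^\top L^\dagger b$, as is the reciprocal of each information centrality. If

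$$L\preceq\tilde L\preceq KL, \tag{9}$$

all these quantities change by a factor in $[1/K,1]$.

Every $K$-strengthening with $K$ finite satisfies (9). However, Theorem IV.2 cannot be deduced from (9). Proposition VI.3 below shows that (9) permits a centrality loss of order $\sqrt N$ for every $K>1$. The smaller exponent $\theta(K)$ depends on comparing the gains link by link, as in (4).

## VI. Analytical Examples

We now show that the bounds in the table have the correct order. In each example, $\mathcal G$ is simple and unweighted, and $N$ is large. Implied constants may depend on $K$. Any example for a finite $K$ is also an example for $K=\infty$.

Several examples have a distinguished vertex $r$, called the hub. Define the potential $g_j$ by

$$Lg_j=e_j-e_r,\qquad g_j(r)=0.$$

Then $0\le g_j(k)=g_k(j)\le d_R(k,r)$ and $d_B(j,k)=\|\Pi(g_j-g_k)\|$.

**Lemma VI.1.** *Suppose that at least $N/2$ vertices are leaves attached to $r$, and that all such leaves have unit gain. Let $U$ consist of the vertices other than $r$ and these leaves. Then*

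$$D(j)\ge\tfrac N4\|g_j\|^2\qquad(j\in U), \tag{10}$$

$$D(j)\le2N\|g_j\|^2+2\sum_k\|g_k\|^2\qquad(j\in\mathcal V), \tag{11}$$

$$\sum_k\|g_k\|^2\le N+\Big(\sum_{k\in U}d_R(k,r)\Big)^2. \tag{12}$$

*Proof:* If $k$ is a leaf of $r$, then $g_k=e_k$. If $j\in U$, then $g_j$ is supported on $U$. For such $j$ and $k$, the vector $g_j-g_k$ has at least $N/2$ zero entries. The Cauchy–Schwarz inequality gives

$$\|\Pi(g_j-g_k)\|^2\ge\tfrac12\|g_j-g_k\|^2\ge\tfrac12\|g_j\|^2,$$

and summing over the leaves proves (10). The triangle inequality proves (11). Finally, (12) follows from $g_j(k)^2\le d_R(j,r)\,d_R(k,r)$. ∎

### A. Star and Complete Bipartite Graph

**Proposition VI.2.** *For every finite $K>1$, a $K$-strengthening can multiply a vertex variance by $\Omega(N)$. The same is true of a pairwise variance.*

*Proof:* The center $j$ of a star has $H(j)=(N-1)/(2N^3)$ [2]. Give gain $K$ to $\lfloor(N-1)/2\rfloor$ of the edges. Under the potential $\tilde L^\dagger e_j$, each edge carries current $1/N$. The potentials of the two groups of leaves therefore differ by $(1-1/K)/N$, and $\tilde H(j)=\Omega(1/N)$.

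Next, join each of two vertices $j,k$ to each of $n=N-2$ middle vertices. Then $L(e_j-e_k)=n(e_j-e_k)$, so $H(j,k)=1/n^2$. At $\lfloor n/2\rfloor$ middle vertices give gain $K$ to the edge toward $j$, and at the others give it to the edge toward $k$. Under $\tilde L^\dagger(e_j-e_k)$, each two-edge path carries current $1/n$. The potentials of the two groups differ by $(1-1/K)/n$, so $\tilde H(j,k)=\Omega(1/n)$. ∎

### B. Double Star

Join the hub $r$ to a vertex $z$ that has $\lfloor\sqrt N\rfloor$ leaves. Make all remaining vertices leaves of $r$, and let $j$ be one of them.

**Proposition VI.3.** *Adding the edge $\{j,z\}$ with gain $\varepsilon\in(0,1]$ gives*

$$L\preceq\tilde L\preceq(1+2\varepsilon)L,\qquad\tilde D(j)/D(j)=\Omega(\varepsilon^2\sqrt N).$$

*Proof:* The matrix inequality holds because $d_R(j,z)=2$. Since $g_j=e_j$, (11) and (12) give $D(j)=O(N)$. After the edge is added, $\tilde g_j$ equals $\varepsilon/(1+2\varepsilon)$ at $z$ and at all its leaves. Apply (10) to $\tilde{\mathcal G}$. ∎

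With $\varepsilon=1$, a single edge added to a tree attains the order in Theorem IV.2 for $K=\infty$.

### C. Fan

A *bundle of conductance $c$* consists of $2c$ internally disjoint paths of length two with common endpoints.

Let $\ell=\lfloor N^{1/8}\rfloor$, and take vertices $p_2,\dots,p_\ell$ and a hub $r$. Connect them as follows.

- For $2\le i<\ell$, join $p_i$ to $p_{i+1}$ by a bundle of conductance $i/2$, and to $r$ by two internally disjoint paths of length $i$.
- Join $p_\ell$ to $r$ by an edge, and attach $\ell^4$ leaves to $p_\ell$.
- Make all remaining vertices leaves of $r$.

Form $\tilde{\mathcal G}$ by giving gain $K$ to every edge in a bundle.

**Proposition VI.4.** *For every finite $K>1$, the fan satisfies $\tilde D(p_2)/D(p_2)=\Omega(N^{\theta(K)})$.*

Appendix A contains the proof.

### D. Biased Lattice

Fix a finite $K>1$ and positive integers $a>b$ with $a^2/b^2\le K$. Let $\rho=\sqrt{b/a}$, and choose an integer $q\ge2$ so large that

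$$\eta:=\frac{2\rho}{1+\rho^2}+\frac2{q\rho}<1.$$

The lattice of depth $n$ has *sites* $(s,h)$ with $0\le h\le s\le n$. We call $s$ the level and $h$ the height. Each site with $s<n$ has

- an *up* bundle of conductance $aq^s$ to $(s+1,h+1)$;
- a *down* bundle of conductance $bq^s$ to $(s+1,\max\{h-1,0\})$.

For $s<n$, attach $q^{2s}$ leaves to the site $y_s=(s,0)$. Merge all sites of level $n$ into the hub $r$. The result has at most $C_0q^{2n}$ vertices, where $C_0$ depends only on $K$.

Given $m$ and $N$, let $n$ be the largest integer with $2mC_0q^{2n}\le N$. Take $m$ copies of the lattice with a common hub, and make all remaining vertices leaves of the hub. Form $\tilde{\mathcal G}$ by giving gain $a^2/b^2$ to every edge in a down bundle.

**Proposition VI.5.** *If $N/m$ exceeds a constant depending on $K$, then $A_1=O(N)$ and $\tilde A_m=\Omega(N\ln(N/m))$.*

Appendix B contains the proof. Combining the examples with Section IV gives the following result.

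**Theorem VI.6.** *Fix $K\in(1,\infty]$. Over all $N$-vertex networks and their $K$-strengthenings, the supremum of the growth factor is*

1. *$\Theta(N)$ for one pairwise variance, and for one vertex variance;*
2. *$\Theta\big(N^{(1-1/\sqrt K)/2}\big)$ for one biharmonic vertex index;*
3. *$\Theta(\log N)$ for the largest pairwise variance, and for the largest vertex variance;*
4. *$\Theta(1+\log(N/m))$ for $A_m$, uniformly in $1\le m\le N$.*

*The same orders hold when the original network is required to be unweighted.*

*Proof:* The upper bounds are Theorems IV.1, IV.2, IV.5, and IV.4, respectively. Proposition VI.2 gives the lower bound in 1), and Propositions VI.3 and VI.4 give it in 2). Since $A_m\le A_1$, Proposition VI.5 gives it in 4) when $N/m$ is large; otherwise take $\tilde{\mathcal G}=\mathcal G$. The case $m=1$ and (8) give it in 3). ∎

## VII. Conclusion

We have determined, up to constants, how far Rayleigh's law fails for the performance measures of second-order consensus. Raising gains by factors of at most $K$ can reduce a biharmonic centrality by a factor of order $N^{(1-1/\sqrt K)/2}$, and no more. No strengthening increases the largest variance by more than a logarithmic factor. Our examples contain vertices of large degree, and we have not determined the corresponding orders for graphs of bounded degree. The optimal constant in the logarithmic bound also remains open.

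## Appendix A: Proof of Proposition VI.4

Let $\kappa\in\{1,K\}$ be the gain on the bundles, so that bundle $i$ has conductance $c_i=\kappa i/2$. Let $Y_i$ be the effective conductance between $p_i$ and $r$ after the bundle joining $p_i$ to $p_{i-1}$, if there is one, is removed. The series and parallel laws give

$$Y_\ell=1,\qquad Y_i=\frac2i+\frac{c_iY_{i+1}}{c_i+Y_{i+1}}.$$

The right side of the recursion increases with $Y_{i+1}$. The potential $g=g_{p_2}$ satisfies

$$g(p_2)=\frac1{Y_2},\qquad g(p_{i+1})=\frac{g(p_i)}{1+Y_{i+1}/c_i}. \tag{13}$$

*The original network.* Let $\kappa=1$. If $Y_{i+1}\ge1$, then $Y_i\ge2/i+i/(i+2)\ge1$. Hence $Y_i\ge1$ for all $i$, and (13) gives

$$g(p_i)\le\prod_{t=2}^{i-1}\frac t{t+2}=\frac6{i(i+1)}.$$

The paths from $p_i$ to $p_{i+1}$ and to $r$ contain $O(i)$ vertices, each at potential at most $6/i^2$. The $\ell^4$ leaves of $p_\ell$ are at potential at most $6/\ell^2$. Therefore $\|g\|^2=O(1)$.

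Each leaf of $p_\ell$ has resistance at most $2$ to $r$. The other $O(\ell^2)$ vertices of $U$ have resistance $O(\ell)$ to $r$. By (12), $\sum_k\|g_k\|^2=O(N+\ell^8)=O(N)$, and (11) gives $D(p_2)=O(N)$.

*The strengthened network.* Let $\kappa=K$. We claim that $Y_i\le\sqrt K+2/i$. This holds for $i=\ell$. If it holds for $i+1$, then $Y_{i+1}\le y:=\sqrt K+2/i$. Moreover,

$$c_i(y-\sqrt K)=K\le\sqrt K\,y,$$

which rearranges to $c_iy/(c_i+y)\le\sqrt K$. The claim for $i$ follows.

Consequently, $Y_{i+1}/c_i\le2/(\sqrt K\,i)+4/i^2$. By (13) and $1+t\le e^t$,

$$\tilde g(p_\ell)\ge\frac{e^{-4}}{\sqrt K+1}\,\ell^{-2/\sqrt K}.$$

All $\ell^4$ leaves of $p_\ell$ have this potential, so

$$\|\tilde g\|^2=\Omega\big(\ell^{4-4/\sqrt K}\big)=\Omega\big(N^{\theta(K)}\big).$$

Now (10) gives $\tilde D(p_2)=\Omega(N^{1+\theta(K)})$. ∎

## Appendix B: Proof of Proposition VI.5

A potential with its source in one copy of the lattice vanishes outside that copy, so we consider a single copy. If the source is a site, the potentials at the sites are unchanged when the leaves are deleted and each bundle is replaced by one link of the same conductance.

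Consider the random walk on the sites that chooses links in proportion to their conductances. Stop it at the time $T$ when it reaches level $n$, and let $h_t$ be its height at time $t\le T$. For this purpose, the sites of level $n$ are kept distinct.

Let $c(y)$ be the total conductance at a site $y$. Let $\nu_z(y)$ be the expected number of visits to $y$ before time $T$, starting from $z$. The standard relation between visits and potentials [1, Ch. 2] is

$$g_z(y)=\nu_z(y)/c(y). \tag{14}$$

Each site has at most two links to the preceding level. In both networks, a step therefore goes backward with probability at most $2/q$, and $q^s\le c(y_s)=O(q^s)$. Every step changes the height by at most one.

*The original network.* A forward step uses the up link with probability $1/(1+\rho^2)$. Conditional on a forward step, the expectation of $\rho^{h_{t+1}-h_t}$ is

$$\frac{2\rho}{1+\rho^2}\ \text{ if }h_t\ge1,\qquad\frac{\rho+\rho^2}{1+\rho^2}\ \text{ if }h_t=0.$$

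The second value is smaller than the first. On a backward step, $\rho^{h_{t+1}-h_t}\le1/\rho$. Thus each step multiplies $\rho^{h_t}$ by at most $\eta$ in conditional expectation. From any starting site $z$,

$$\Pr(t<T,\ h_t=0)\le\mathbb E\big[\rho^{h_t};\,t<T\big]\le\eta^t.$$

Summing over $t$ gives $\sum_s\nu_z(y_s)\le1/(1-\eta)$. By (14), the leaves contribute at most

$$\sum_sq^{2s}g_z(y_s)^2\le\sum_s\nu_z(y_s)^2\le(1-\eta)^{-2}$$

to $\|g_z\|^2$.

By following up links, we see that a site of level $s$ has resistance at most $2q^{-s}$ to $r$. Hence $g_z\le2q^{-s}$ at these sites and at the midpoints of their forward bundles. There are $O((s+1)q^s)$ such vertices, so their contributions have a bounded sum over $s$. It follows that $\|g_z\|=O(1)$ for every site $z$.

A leaf $k$ attached to $z$ has $g_k=g_z+e_k$. A midpoint $k$ between $z$ and $z'$ has $g_k=\frac12(g_z+g_{z'}+e_k)$. Therefore $\|g_k\|=O(1)$ for all $k\in\mathcal V$, and (11) gives $A_1=O(N)$.

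*The strengthened network.* A forward step now uses the up link with probability $\rho^2/(1+\rho^2)$. The same calculation shows that, when $h_t\ge1$, a step multiplies $\rho^{-h_t}$ by at most $\eta$ in conditional expectation. When $h_t=0$, we have $\rho^{-h_{t+1}}\le1/\rho$.

Start the walk at $y_0$, so that $T\ge n$, and set $M_t=\mathbb E\,\rho^{-h_t}$. For $0\le t<n$,

$$M_{t+1}\le\eta M_t+\rho^{-1}\Pr(h_t=0).$$

Since $M_0=1$ and $M_t\ge1$, summation gives

$$\sum_{s<n}\tilde\nu_{y_0}(y_s)\ge\sum_{t<n}\Pr(h_t=0)\ge\rho\Big(M_n-M_0+(1-\eta)\sum_{t<n}M_t\Big)\ge\rho(1-\eta)n.$$

Counting only the leaves, and using (14) and the Cauchy–Schwarz inequality, we obtain

$$\|\tilde g_{y_0}\|^2\ge\sum_{s<n}\frac{q^{2s}}{\tilde c(y_s)^2}\,\tilde\nu_{y_0}(y_s)^2=\Omega(n).$$

By (10), each of the $m$ copies of $y_0$ has index $\Omega(Nn)$ in $\tilde{\mathcal G}$. Since $n=\Theta(\ln(N/m))$, the proposition follows. ∎
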